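# The worst-case speed of rich bundle methods in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that keeping all cuts makes several classical bundle methods converge faster than any polynomial rate, in each fixed dimension $N$ and for every Lipschitz convex function on a compact convex set. If the optimal value is known, projecting a fixed centre onto the cuts reaches relative accuracy $\varepsilon$ in $O(\log^N(1/\varepsilon))$ oracle calls. This order is attained on one explicit function. If the optimal value is unknown, Kelley's method with least-norm tie-breaking and a level method with frozen levels need $O(\log^{N+1}(1/\varepsilon))$ calls. The same bound holds for a run of null steps of the proximal bundle method. All constants depend on $N$. In contrast, the original Level method, which updates its level at every iteration, can need $\Omega(\varepsilon^{-1/2})$ calls in the plane. For maximal monotone operators, the polylogarithmic bound holds if the oracle supplies nearly deepest cuts. It fails for the algorithm of Burachik, Sagastizábal and Svaiter with the ordinary oracle.

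**Keywords:** bundle methods, cutting planes, level methods, worst-case complexity, maximal monotone operators.

**AMS subject classification:** Primary: 90C25; Secondary: 65K05, 90C60, 52A35, 47H05.

## 1 Introduction and motivation

We study the problem

$$f^*=\min_{x\in Q} f(x), \tag{1}$$

where $f$ is convex on $\mathbb R^N$ and $Q$ is a compact convex set of diameter at most $D$. At any $x\in Q$, an oracle returns $f(x)$ and a subgradient of norm at most $M$. A bundle method stores the resulting linearizations, or *cuts*, and uses them to choose the next point.

Burachik, Sagastizábal and Svaiter [4] extended bundle methods to maximal monotone operators. In their conclusions they contrast *economic* bundles, made of two elements, with *rich* ones. They expect their method to benefit from rich bundles, which are far faster in minimization. This raises two questions. Is that advantage a theorem about all convex functions? If so, which property of $\partial f$ is responsible for it?

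The known general bounds do not detect the advantage. Level methods need $O((MD/\varepsilon)^2)$ calls, with a full bundle [12] or a truncated one [2]. The general bounds for the proximal bundle method are also polynomial in $1/\varepsilon$ [7, 11]. For Kelley's method [10], an example of Nemirovskii gives a lower bound which is a power of $1/\varepsilon$; see [9, §XV.1.1]. Linear convergence of rich bundle methods has been proved for piecewise smooth functions with quadratic growth [13, 18].

Experiments with the Level method, on the other hand, suggest a count of order $N\log(MD/\varepsilon)$ [2, 12]. This order is guaranteed for the centre of gravity method [16], but we know of no earlier polylogarithmic bound for the classical bundle methods on general convex functions.

Put $L=\log_2(MD/\varepsilon)$. We prove the following for fixed $N$ and bundles that keep every cut.

- If $f^*$ is known, projecting a fixed centre onto the cuts takes $O(L^N)$ calls (Theorem 4.6). The exponent $N$ is exact (Theorem 5.1). Projecting the current iterate also takes polylogarithmically many calls, although our exponent is then larger.
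- If $f^*$ is unknown, $O(L^{N+1})$ calls suffice for a level method whose level and centre are frozen within each phase. They also suffice for Kelley's method when ties are broken by least norm. The proximal bundle method makes $O(L^{N+1})$ consecutive null steps (Theorem 4.6).
- The Level method of [12] can need $\Omega(\varepsilon^{-1/2})$ calls for $N=2$ (Theorem 5.3). Its experimental law therefore fails as a worst-case statement.

Since a two-element bundle can need $\Omega(1/\varepsilon)$ calls in the plane (Example 5.4), the first question has a positive answer. As for the second, the proof uses one property of the oracle: the cut obtained at a point is, up to a constant factor, the one most violated there. For monotone operators the upper bound holds if the oracle has this property (Corollary 4.7). Monotonicity alone does not replace it (Proposition 5.5).

Section 2 contains two auxiliary facts. Section 3 gives a conceptual scheme and identifies the classical methods as instances of it. Upper bounds are proved in §4 and lower bounds in §5. Section 6 discusses limitations and related work.

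## 2 Preliminary results

### 2.1 Notation and assumptions

- We assume $0<\varepsilon\le MD/2$, so that $L\ge1$.
- Superscripts number the iterates, and subscripts on points denote coordinates.
- $\operatorname{Proj}_X$ is the Euclidean projection onto $X$.
- With $g^j$ the subgradient returned at $x^j$, the cutting-plane model is
$$\check f_k(x)=\max_{j\le k}\{f(x^j)+\langle g^j,x-x^j\rangle\}.$$
- An *interval* of indices is a nonempty set of consecutive integers. For index sets, $B<B'$ means that every element of $B$ is smaller than every element of $B'$.

Subproblems are solved exactly, and we count oracle calls.

### 2.2 Short convex sums and matrices of low rank

The first fact is standard.

**Lemma 2.1** *Let $P\subset\mathbb R^n$ be a nonempty polytope and let $\ell_1,\dots,\ell_k$ be affine functions. Suppose that the system $\ell_1\le0,\dots,\ell_k\le0$ has a solution, but none in $P$. Then there are a set $I$ of at most $n$ indices and weights $\alpha_i>0$ such that $\sum_{i\in I}\alpha_i\ell_i>0$ on $P$.*

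**Proof.** By Helly's theorem, at most $n+1$ of the convex sets $P,\{\ell_1\le0\},\dots,\{\ell_k\le0\}$ already have empty intersection. The halfspaces have a common point, so $P$ is one of these sets. Hence the maximum of at most $n$ of the $\ell_i$ is positive on $P$. The minimax theorem gives a convex combination of them that is positive on $P$. Discard the zero weights. □

The second fact is the source of the logarithms. Its basis exchange is the one used to compute barycentric spanners in [1].

**Lemma 2.2** *Let $\beta\ge1$ and $\rho\ge2$. Let $A$ be an $r\times r$ matrix of rank at most $d$ such that*

$$A_{ss}=1,\qquad -\rho\le A_{ts}\le0\quad(t<s),\qquad |A_{ts}|\le\beta\quad(t>s).$$

*Then $r\le(4d\beta+1)^d(1+d\log_2\rho)$.*

**Proof.** We may assume that the column space $V$ has dimension $d$. Fix a determinant on $V$. Choose a basis $b_1,\dots,b_d$ that maximizes its absolute value among vectors of $V$ with $\|b_i\|_\infty\le\beta$.

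Process the columns in the order $s=1,\dots,r$. Write column $s$ as $\sum_i c_ib_i$. If some $|c_i|>2$, replace one such $b_i$ by column $s$. Once column $s$ has been processed:

- its coefficients in the current basis have absolute value at most $2$;
- every current basis vector satisfies $|b_i(t)|\le\beta$ for all $t\ge s$.

Each replacement more than doubles the absolute determinant. All vectors involved have sup-norm at most $\rho\beta$, so the absolute determinant never exceeds $\rho^d$ times its initial value. There are thus at most $d\log_2\rho$ replacements. They divide the indices into at most $1+d\log_2\rho$ groups, within each of which the basis after processing is the same.

If $t<s$ lie in one group, then

$$1\le A_{ss}-A_{ts}=\sum_i c_i\bigl(b_i(s)-b_i(t)\bigr)\le2d\max_i|b_i(s)-b_i(t)|.$$

So the points $(b_1(s),\dots,b_d(s))$, with $s$ in one group, lie in $[-\beta,\beta]^d$ and are $1/(2d)$-separated in the sup-norm. Comparing volumes, there are at most $(4d\beta+1)^d$ of them. □

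## 3 Methods with rich bundles

### 3.1 The conceptual scheme (RB)

Let $Z\subset\mathbb R^n$ be nonempty, closed and convex. Let $\mathcal L$ be a family of affine functions, and put $\varphi=\sup_{\ell\in\mathcal L}\ell$. Fix $\vartheta\in(0,1]$. At $x\in Z$, a *deep-cut oracle* returns some $\ell\in\mathcal L$, with

$$\ell(x)\ge\vartheta\varphi(x)\quad\text{whenever }\varphi(x)>0. \tag{2}$$

A *convex ordering* is a total preorder $\preceq$ on $\mathbb R^n$ for which every set $\{y:y\preceq x\}$ is convex. Comparing the values of a convex function gives one. So does comparing the values of two convex functions lexicographically.

**Rich Bundle Scheme (RB)**

INITIALIZATION: Choose $\eta>0$, a point $x^1\in X_0:=Z$, and one of the rules (A), (B) below. Set $k:=1$.

$k$-STEP:

**Step 0 (oracle and stopping test).** Obtain $\ell_k$ from the oracle at $x^k$. If $\ell_k(x^k)\le\eta$, STOP.

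**Step 1 (enriching the bundle).** Set $X_k:=\{x\in X_{k-1}:\ell_k(x)\le0\}$. If $X_k=\emptyset$, STOP.

**Step 2 (next iterate).**

- (A) *Fixed ordering:* $x^{k+1}$ is the least element of $X_k$ for a fixed convex ordering.
- (B) *Moving centre:* $x^{k+1}:=\operatorname{Proj}_{X_k}(x^k)$.

Set $k:=k+1$ and LOOP. □

Under rule (A) we require that each nonempty $X_k$, $k\ge0$, has exactly one least element, and that $x^1$ is the least element of $Z$.

### 3.2 Implementable instances

In the following methods for (1), the ordinary oracle gives (2) with $\vartheta=1$. Indeed, no linearization of $f$ is larger at $x$ than the one taken at $x$.

**Projection method (P).** Fix a level $c$. Take $Z=Q$, $\varphi=f-c$, and
$$\ell_k(x)=f(x^k)+\langle g^k,x-x^k\rangle-c.$$
With a *fixed centre*, $x^{k+1}=\operatorname{Proj}_{X_k}(x^1)$. This is rule (A), with points ordered by their distance to $x^1$. With a *moving centre* we use rule (B). For $c=f^*$ the latter is the Polyak minorant method with full memory [6].

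**Frozen-level method (FL).** Start from the bounds $u=f(x^1)$ and $l=u-MD$ on $f^*$. While $u-l>\varepsilon$, run (P) with $c=(u+l)/2$ and $\eta=(u-l)/4$. If it stops in Step 0, set $u:=f(x^k)$. If it stops in Step 1, set $l:=c$. Phases with a fixed level and centre are used in [2].

**Kelley's method (K).** Let $x^{k+1}$ be the minimizer of $\check f_k$ on $Q$ that has least norm. Stop when $f(x^{k+1})-\check f_k(x^{k+1})\le\varepsilon$.

**Proximal bundle method (PB).** Fix $\sigma\in(0,1)$. Given a centre $\hat x\in Q$ and $t>0$, compute

$$x^{k+1}=\operatorname*{argmin}_{x\in Q}\Bigl\{\check f_k(x)+\frac{\|x-\hat x\|^2}{2t}\Bigr\},\qquad \delta_k=f(\hat x)-\check f_k(x^{k+1}).$$

Stop if $\delta_k\le\varepsilon$. If $f(x^{k+1})\le f(\hat x)-\sigma\delta_k$, make a *serious step* $\hat x:=x^{k+1}$. Otherwise make a *null step*, which leaves $\hat x$ and $t$ unchanged.

**Remark 3.1** The last two methods are instances of rule (A) in dimension $n=N+1$.

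- The variable is $(x,r)$, and $\varphi(x,r)=f(x)-r$. The cuts are $\ell_j(x,r)=f(x^j)+\langle g^j,x-x^j\rangle-r$. The iterates are $(x^k,r^k)$ with $r^k=\check f_{k-1}(x^k)$.
- For (K), $Z$ is the epigraph of $\check f_1$ over $Q$. Points are ordered lexicographically by $(r,\|x\|)$, and $\eta=\varepsilon$.
- For a run of null steps of (PB), $Z$ is the epigraph over $Q$ of the model at the start of the run. Points are ordered by $r+\|x-\hat x\|^2/(2t)$. Every null step has $f(x^k)-r^k>\eta:=(1-\sigma)\varepsilon$.
- In both cases $r^k\le f(x^k)$, so $\ell_j(x^k,r^k)\ge-2MD$. □

## 4 Convergence analysis

Suppose that iterations $1,\dots,K$ of (RB) all reach Step 2. Put $F_k=\ell_k(x^k)>\eta$. Let $\rho\ge2$ be such that

$$-\rho\eta\le\ell_j(x^k)\le0\qquad(j<k\le K). \tag{3}$$

The right inequality holds because no cut is discarded. If $Z$ has diameter at most $D$ and the cuts have gradients of norm at most $M$, the left one holds for every $\rho\ge MD/\eta$. From (2) we also have

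$$\ell_j(x^k)\le F_k/\vartheta\qquad(j,k\le K). \tag{4}$$

Set $\beta=n/\vartheta$, $d=n+1$, and

$$m=\bigl\lfloor(4d\beta+1)^d(1+d\log_2\rho)\bigr\rfloor+1. \tag{5}$$

We call an index $i$ *tame* on an index set $P$ if

$$|\ell_i(x^j)|\le\beta F_j\quad\text{for all }j\in P.$$

Our first two lemmas pull in opposite directions. A long run contains a whole block without tame indices, whereas a convex sum that cuts off earlier iterates always contains one.

**Lemma 4.1** *Let $B_1<\dots<B_m$ be nonempty subsets of $\{1,\dots,K\}$. For some $t\ge2$, no index in $B_t$ is tame on $B_1\cup\dots\cup B_{t-1}$.*

**Proof.** Otherwise, choose any $i_1\in B_1$, and for each $t\ge2$ an index $i_t\in B_t$ that is tame on the preceding blocks. Put

$$A_{ts}=\ell_{i_t}(x^{i_s})/F_{i_s}.$$

The cuts are affine on $\mathbb R^n$, so this $m\times m$ matrix has rank at most $n+1$. By (3) and tameness it satisfies the assumptions of Lemma 2.2. This contradicts (5). □

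**Lemma 4.2** *Let $I,P\subset\{1,\dots,K\}$, with $|I|\le n$ and $P\ne\emptyset$. Suppose that $\alpha_i>0$ and*

$$\sum_{i\in I}\alpha_i\ell_i(x^j)>0\quad\text{for all }j\in P.$$

*Then, for every $a\le\min P$, some $i\in I$ with $i\ge a$ is tame on $P$.*

**Proof.** By (3), the terms with $i<a$ are nonpositive for $j\in P$. Hence $I'=\{i\in I:i\ge a\}$ is nonempty, and the sums over $I'$ are still positive. Let $i\in I'$ have the largest weight. For $j\in P$, (4) gives

$$\alpha_i\ell_i(x^j)>-\sum_{i'\in I'\setminus\{i\}}\alpha_{i'}\ell_{i'}(x^j)\ge-(n-1)\alpha_iF_j/\vartheta.$$

This is the required lower bound, and (4) is the upper bound. □

The convex sum from Lemma 2.1 has only $n$ terms. We now show that each time scale uses up one of them.

**Theorem 4.3** *Under rule (A) and assumption (3), $K<m^n$. Thus (RB) stops after at most $C(n,\vartheta)(\log_2\rho)^n$ oracle calls.*

**Proof.** Suppose that $K\ge m^n$, and let $J_0=\{1,\dots,m^n\}$. For $h=1,\dots,n$, split $J_{h-1}$ into $m$ intervals of equal length. By Lemma 4.1, one of them, call it $J_h$, contains no index that is tame on the nonempty set

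$$P_h=\{j\in J_{h-1}:j<\min J_h\}.$$

We obtain $J_0\supset J_1\supset\dots\supset J_n=\{k\}$.

We claim that no $y\in\operatorname{conv}\{x^1,\dots,x^k\}$ satisfies the first $k$ cuts. For $j\le k$ we have $x^k\in X_{j-1}$, so $x^j\preceq x^k$. By convexity, $y\in Z$ and $y\preceq x^k$. If $y$ satisfied the first $k$ cuts, it would be a least element of $X_{k-1}$. Uniqueness would give $y=x^k$, although $\ell_k(x^k)>0$. This proves the claim.

The point $x^{k+1}$ does satisfy these cuts. Lemma 2.1 therefore gives $I\subset\{1,\dots,k\}$ with $|I|\le n$, and positive weights, such that

$$\sum_{i\in I}\alpha_i\ell_i(x^j)>0\qquad(j=1,\dots,k).$$

Taking $j=k$ and using (3), we see that $k\in I$.

For each $h$, apply Lemma 4.2 with $P=P_h$ and $a=\min J_{h-1}$. It gives an index $i_h\in I$ that is tame on $P_h$, with $a\le i_h\le k$. Hence $i_h\in J_{h-1}$. By the choice of $J_h$, $i_h\notin J_h$. So $i_1,\dots,i_n,k$ are $n+1$ distinct elements of $I$, a contradiction. □

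Under rule (B), the convex hull of the past iterates need not be cut off. We recover this property on subsequences that move in a common direction. The geometry is that of the self-contracted curves studied in [14].

For the next two results, assume that $Z$ has diameter at most $D$, that the cuts have gradients of norm at most $M$, and that $\rho\ge MD/\eta$. Since the sets $X_k$ are nested, rule (B) gives the Fejér property

$$\|x^{k+1}-y\|\le\|x^{j}-y\|\le\|x^{i}-y\|\qquad(y\in X_k,\ i\le j\le k+1). \tag{6}$$

Choose unit vectors $e_1,\dots,e_\nu$ such that every nonzero vector makes an angle at most $\pi/16$ with one of them. One can take $\nu=2^{O(n)}$. Let $C_c$ be the set of nonzero vectors making an angle at most $\pi/8$ with $e_c$. For intervals $B<B'$, write $B\prec_cB'$ if

$$x^{j'}-x^j\in C_c\quad\text{for all }j\in B,\ j'\in B'.$$

Each $C_c$ is closed under addition, so each relation $\prec_c$ is transitive. Put

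$$W=\lceil193^n(1+\log_2\rho)\rceil,\qquad m'=Wm^\nu.$$

**Lemma 4.4** *Under rule (B), any $m'$ disjoint intervals of $\{1,\dots,K\}$ include a chain $B_1\prec_c\dots\prec_cB_m$ for some $c$.*

**Proof.** Define the size of $B=\{a,\dots,b\}$ as $\omega(B)=\|x^a-x^{b+1}\|$. Since $\ell_a(x^a)>\eta$ and $\ell_a(x^{b+1})\le0$, it lies in $(D/\rho,D]$. Applying (6) with $y=x^{b+1}$, and then with $y=x^j$ for $j>b$, we get

$$\|x^j-x^a\|\le2\omega(B)\quad(j\in B),\qquad \|x^j-x^a\|\ge\omega(B)/2\quad(j>b). \tag{7}$$

Consider intervals $B<B'$ with sizes in $(s,2s]$ and first indices $a,a'$. By (7), each difference $x^{j'}-x^j$ is within $8s$ of $x^{a'}-x^a$. If $\|x^{a'}-x^a\|\ge48s$, the angle between these two vectors is at most $\arcsin(1/6)<\pi/16$. In that case $B\prec_cB'$ for some $c$.

So, in a family of pairwise unrelated intervals with sizes in $(s,2s]$, the first points have mutual distances in $(s/2,48s)$. Comparing volumes of balls, the family has at most $193^n$ members. Summing over the dyadic size classes, any pairwise unrelated family has at most $W$ members.

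We finish with the Erdős–Szekeres argument [8]. Label each interval by the $\nu$ lengths of the longest $\prec_c$-chains ending at it. Intervals with equal labels are unrelated. If there were no chain of length $m$, there would be at most $W(m-1)^\nu<m'$ intervals. □

**Theorem 4.5** *Under rule (B) and the assumptions preceding (6), (RB) stops after at most $C(n,\vartheta)(\log_2\rho)^{E(n)}$ calls, where $E(n)=(\nu+1)(n\nu+1)$ depends only on $n$.*

**Proof.** Put $H=n\nu+1$. Since $m'\le C(n,\vartheta)(\log_2\rho)^{\nu+1}$, it suffices to rule out $K\ge(m')^H$.

Start from $J_0=\{1,\dots,(m')^H\}$. For $h=1,\dots,H$, split $J_{h-1}$ into $m'$ equal intervals. Extract a chain by Lemma 4.4, for a relation $\prec_{c_h}$, and apply Lemma 4.1 to it. This gives a member $J_h$ of the chain that contains no index tame on $P_h$, the nonempty union of the preceding members. We have $J_H=\{k\}$, and $x^k-x^j\in C_{c_h}$ for $j\in P_h$.

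Some value $c$ occurs as $c_h$ for at least $n+1$ values of $h$. Let $P$ be the union of the corresponding sets $P_h$. Let $z$ be a shortest vector among $x^k-x^j$, $j\in P$. All these vectors lie in $C_c$, so

$$\langle x^k-x^j,z\rangle\ge\|z\|^2/\sqrt2\qquad(j\in P).$$

On the other hand, (6) gives $\|x^k-y\|\le\|x^k-z-y\|$ for $y\in X_{k-1}$, that is,

$$\langle x^k-y,z\rangle\le\|z\|^2/2.$$

Hence $\operatorname{conv}\{x^j:j\in P\}$, a subset of $Z$, contains no point satisfying the first $k-1$ cuts. The point $x^k$ satisfies them. Lemma 2.1 provides a set $I\subset\{1,\dots,k-1\}$ with $|I|\le n$. As in Theorem 4.3, Lemma 4.2 gives an element of $I\cap(J_{h-1}\setminus J_h)$ for every $h$ with $c_h=c$. These are at least $n+1$ distinct elements, a contradiction. □

We can now state the main result for (1).

**Theorem 4.6** *Consider problem (1), and suppose that no cut is discarded within a run of (RB). The following bounds hold, with constants depending only on $N$ and, in (iv), on $\sigma$.*

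*(i) With $c=f^*$ and $\eta=\varepsilon$, (P) finds an $\varepsilon$-minimizer in $O(L^N)$ calls with a fixed centre, and in $O(L^{E(N)})$ calls with a moving centre.*

*(ii) (FL) finds an $\varepsilon$-minimizer in $O(L^{N+1})$ calls with fixed centres, and in $O(L^{E(N)+1})$ calls with moving centres.*

*(iii) (K) finds an $\varepsilon$-minimizer in $O(L^{N+1})$ calls.*

*(iv) For any $t>0$, (PB) makes $O(L^{N+1})$ consecutive null steps. If $t\ge D^2/\varepsilon$ throughout, it stops after $O(L^{N+2})$ calls with $f(\hat x)-f^*\le3\varepsilon/2$.*

**Proof.** For (i), apply Theorems 4.3 and 4.5 with $\rho=MD/\varepsilon$. Each $X_k$ contains the minimizers, so the method stops in Step 0.

In (ii), every phase preserves $l\le f^*\le u$ and multiplies $u-l$ by at most $3/4$. There are $O(L)$ phases, and $\rho=4MD/\varepsilon$ is valid in all of them.

Statement (iii) and the first part of (iv) follow from Remark 3.1 and Theorem 4.3, with $n=N+1$ and $\rho=2MD/\eta$. In (iii), the final point is an $\varepsilon$-minimizer because $\check f_k(x^{k+1})\le f^*$.

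Finally, let $t\ge D^2/\varepsilon$. Comparing $x^{k+1}$ with a minimizer of $f$ gives $\check f_k(x^{k+1})\le f^*+\varepsilon/2$. Thus

$$f(\hat x)-f^*\le\delta_k+\varepsilon/2,$$

which proves the accuracy claim. At a serious step $\delta_k>\varepsilon$. Just before it, the gap $f(\hat x)-f^*$ exceeds $\sigma\varepsilon$ and is at most $3\delta_k/2$. The step therefore multiplies the gap by at most $1-2\sigma/3$. The initial gap is at most $MD$, so there are $O(L)$ serious steps. □

We return to monotone operators. For maximal monotone $T$, the enlargement of [3] is

$$T^\varepsilon(x)=\{u:\langle v-u,y-x\rangle\ge-\varepsilon\ \text{ for all }y\text{ and all }v\in T(y)\}.$$

The halfspaces used in [4] are given by the cuts $x\mapsto\langle v,x-y\rangle$, $v\in T(y)$. Let $\varphi_T$ be their supremum. Then $0\in T^\varepsilon(x)$ if and only if $\varphi_T(x)\le\varepsilon$.

**Corollary 4.7** *Let $T$ have a zero in $Q$. Suppose that an oracle returns such cuts on $Q$, with $\|v\|\le M$ and with (2) holding for $\varphi_T$. Then projecting onto all the cuts finds $x$ with $0\in T^\varepsilon(x)$ in $O(L^N)$ calls with a fixed centre, and in $O(L^{E(N)})$ calls with a moving centre. The constants depend only on $N$ and $\vartheta$.*

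**Proof.** Take $Z=Q$, $\eta=\vartheta\varepsilon$ and $\rho=MD/\eta$. A zero of $T$ satisfies every cut, so (RB) stops in Step 0. There (2) gives $\varphi_T(x^k)\le\varepsilon$. □

## 5 Lower bounds

We use the following observation several times. If $z\in X$, and $x\le z\le y$ coordinatewise for all $y\in X$, then $\operatorname{Proj}_X(x)=z$.

### 5.1 The exponent $N$ is exact

Let $Q=[0,1]^N$. With the convention $x_0=1$, define

$$q_i(x)=x_{i-1}^2-x_i,\qquad p_i=2\cdot4^{N-i},\qquad f_i=\max\{q_i,0\}^{p_i},\qquad f=\max_{1\le i\le N}f_i. \tag{8}$$

This convex function does not depend on $\varepsilon$. Its minimum on $Q$ is $0$, attained at $(1,\dots,1)$. The oracle may return the gradient of any active piece $f_i$.

**Theorem 5.1** *Apply (P) to (8), with $c=0$, $\eta=\varepsilon$, $x^1=0$, and either choice of centre. For all sufficiently small $\varepsilon$, the number of calls is at least*

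$$\Bigl\lfloor\tfrac18\bigl(\tfrac34\bigr)^N\log_2(1/\varepsilon)\Bigr\rfloor^N.$$

**Proof.** A step at $z$ that uses the piece $f_i$ is said to have *type* $i$ and *value* $f(z)$. Its cut is

$$x_i\ge z_i+2z_{i-1}(x_{i-1}-z_{i-1})+q_i(z)/p_i, \tag{9}$$

or equivalently

$$q_i(x)\le(x_{i-1}-z_{i-1})^2+(1-1/p_i)\,q_i(z). \tag{10}$$

The right side of (9) is nondecreasing in $x_{i-1}$. So $X_k$ has a coordinatewise smallest element, obtained by setting $x_1,x_2,\dots$ in turn to their largest lower bounds. These smallest elements increase with $k$. By the observation above, they are the iterates for both choices of centre.

In particular, a step of type $i$ leaves $x_1,\dots,x_{i-1}$ unchanged and raises $x_i$ by $q_i/p_i$. It multiplies $f_i$ by

$$(1-1/p_i)^{p_i}\in[1/4,1/2]. \tag{11}$$

Consider a step $k$ of type $i<N$ and value $F$, where $\varepsilon<F\le p_1^{-2p_1}$. It raises $x_i$ by $\Delta=F^{1/p_i}/p_i$. At $x^{k+1}$, either $x_{i+1}=0$, or some cut of type $i+1$ is tight. Such a cut was generated at a point $z$ with $z_i\le x_i^k$. In both cases, using (10) in the second, $q_{i+1}(x^{k+1})\ge\Delta^2$. Therefore

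$$f_{i+1}(x^{k+1})\ge\Delta^{p_i/2}=F^{1/2}p_i^{-p_i/2}\ge F^{3/4}.$$

Let $k'>k$ be the first index with $f(x^{k'})\le F$. It exists because the method terminates. At $x^{k+1}$ the pieces $f_1,\dots,f_i$ are at most $F$, and steps of higher type do not change them. By induction, all steps strictly between $k$ and $k'$ have type greater than $i$.

During those steps, $f_{i+1}$ falls from at least $F^{3/4}$ to at most $F$. It changes only at steps of type $i+1$, each time by the factor (11). Hence each range $(4^{j-1}F,4^jF]$ with $j\ge1$ and $4^jF\le F^{3/4}$ contains the value of such a step. This gives at least $\lfloor\frac18\log_2(1/F)\rfloor$ steps of type $i+1$ with values in $(F,F^{3/4}]$. Call them the children of $k$. Since no step of type $i$ lies strictly between $k$ and $k'$, distinct steps of type $i$ have disjoint sets of children.

Similarly, $f_1$ falls from $1$ to at most $\varepsilon$. So there are at least $\lfloor\frac18\log_2(1/\varepsilon)\rfloor$ steps of type $1$ with values in $(\varepsilon,\varepsilon^{3/4}]$. Suppose that $\varepsilon^{(3/4)^N}\le p_1^{-2p_1}$. We can then take children repeatedly, because the descendants of type $i$ have values in $(\varepsilon,\varepsilon^{(3/4)^i}]$. Counting the descendants of type $N$ proves the bound. □

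Together with Theorem 4.6(i), this shows that with a fixed centre the best value found on (8) after $k$ calls is $\exp(-\Theta(k^{1/N}))$.

**Corollary 5.2** *For $N\ge2$, (K) can need $\Omega(L^{N-1})$ calls.*

**Proof.** Take (8) in the first $N-1$ variables, and apply (K) to $\max\{f,2(1-x_N)\}$ on $[0,1]^N$, starting at $0$. The first cut is $2(1-x_N)$, so every model has minimum $0$. All later iterates have $x_N=1$, and their other coordinates reproduce (P) with fixed centre $0$. □

### 5.2 The original Level method

For $\lambda\in(0,1)$, the Level method of [12] sets

$$c_k=(1-\lambda)\min_Q\check f_k+\lambda\min_{j\le k}f(x^j),\qquad x^{k+1}=\operatorname{Proj}_{\{x\in Q:\check f_k(x)\le c_k\}}(x^k).$$

It keeps every cut, but it is not an instance of (RB), because the level moves. A slowly moving level can drag the iterates along a curved boundary.

**Theorem 5.3** *Let $\lambda\in(0,1)$, and let $\varepsilon$ be small enough that*

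$$K:=\bigl\lfloor\sqrt{\lambda/(8\varepsilon)}\bigr\rfloor>1/(1-\lambda).$$

*There is a $\sqrt2$-Lipschitz polyhedral convex function on $Q=[0,1]\times[0,2]$ for which the Level method, started at $x^0=0$, has $f(x^k)-f^*\ge2\varepsilon$ for $k=0,\dots,K$.*

**Proof.** Put $\Delta=4\varepsilon$, so that $K^2\Delta\le\lambda/2$. For $0\le k\le K$, let

$$F_k=\Delta\Bigl(1-\frac{k}{2K}\Bigr),\qquad \gamma_k=\frac{2K\Delta k}{\lambda}\le1.$$

Define $x^0=0$ and $x^k=(a_k,b_k)$, $1\le k\le K$, by

$$a_k=1-\lambda F_{k-1}/\Delta,\qquad b_1=0,\qquad b_{k+1}=b_k+k\Delta+(1-\lambda)F_k.$$

These points increase coordinatewise. They lie in $Q$, since $b_K\le K^2\Delta\le1/2$. Let $f=\max_{0\le j\le K}h_j$, where

$$h_0(x)=\Delta(1-x_1),\qquad h_j(x)=F_j+\gamma_j(x_1-a_j)-(x_2-b_j)\quad(j\ge1).$$

We have $h_0\ge0$ on $Q$, and $h_j(1,2)\le0$ for all $j$. So $f$, and every model containing $h_0$, has minimum $0$ on $Q$.

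For $j\ge1$ and $1\le k<K$,

$$h_j(x^{k+1})-h_j(x^k)=(j-k)\Delta-(1-\lambda)F_k.$$

This difference is positive for $k<j$ and less than $-\Delta$ for $k>j$. Also $h_j(x^j)=F_j$ and $h_j(x^0)\le h_j(x^1)$. Hence, for $j\ge1$ and indices in range,

$$h_j(x^k)\le F_j<F_k\ \ (k<j),\qquad h_j(x^{j+1})=\lambda F_j,\qquad h_j(x^k)<0\ \ (k>j+1). \tag{12}$$

Moreover $h_0(x^{k+1})=\lambda F_k$, and

$$F_{k+1}-\lambda F_k\ge(1-\lambda)\frac\Delta2-\frac{\Delta}{2K}>0.$$

Thus $h_k$ is the only active piece at $x^k$, and $f(x^k)=F_k$.

Suppose that the method has visited $x^0,\dots,x^k$, with $k<K$. Its level is $c_k=\lambda F_k$. By (12), $x^{k+1}$ lies in the level set of the model. Any point $x$ of that set has $x_1\ge a_{k+1}$, because $h_0(x)\le c_k$. It then has $x_2\ge b_{k+1}$: this follows from $h_k(x)\le c_k$ if $k\ge1$, and from $x\in Q$ if $k=0$. So the next iterate is $x^{k+1}$. Finally, $F_k\ge\Delta/2=2\varepsilon$. □

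### 5.3 Economic bundles and ordinary monotone oracles

The first example is the classical zigzag of [5], written for our setting.

**Example 5.4** In (P) with fixed centre $0$, replace the old cuts by their aggregate $\langle x^k,x-x^k\rangle\ge0$. The bundle then has two elements. Take

$$f(x)=\max\{1-x_2+|x_1|,\ 3-4x_2\},\qquad Q=[-1,1]^2,\qquad c=f^*=0,$$

and let the oracle return the gradient of an active affine piece. Then $x^2=(0,3/4)$ and $x^3=(\pm1/4,3/4)$.

From $(\pm a,1-a)$, with $0<a\le1/4$, the next projection makes both constraints tight. It gives $(\mp a',1-a')$ with $a'=a-2a^2$. Since $1/a'\le1/a+4$ and $f(\pm a,1-a)=2a$, we get $f(x^k)\ge1/(2k)$. So the economic method needs $\Omega(1/\varepsilon)$ calls, while the rich one needs $O(L^2)$ on every planar problem. □

Next we show that (2) cannot be dropped. Consider algorithm (BS) of [4], with its parameters $\tau=R=1$, any $\sigma\in(0,1)$, and starting point $0$. For single-valued $T$, its first iteration starts with the bundle $\{T(0)\}$. Let $s$ be the least-norm element of the convex hull of the bundle. While $\|s\|>1$, the algorithm tests $y=-s/\|s\|$ and then $y=-s/(2\|s\|)$. If both satisfy $\langle T(y),s\rangle\le\sigma\|s\|^2$, it makes a null step and adds the second value of $T$ to the bundle. Nothing is discarded during these steps.

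**Proposition 5.5** *Let $\kappa\ge16$ and $T(y)=(4,0)+8y+\kappa(y_2,-y_1)$. On this strongly monotone affine operator, (BS) makes at least $\kappa/32$ null steps before its first serious step.*

**Proof.** The vector $z=s/\|s\|^2$ is the least-norm solution of the inequalities $\langle w,z\rangle\ge1$, with $w$ in the bundle. Initially $z=(1/4,0)$.

Suppose that $z=(1/4,z_2)$ with $0\le z_2\le1/4$. Then $\|s\|\ge2\sqrt2>1$, and $s/\|s\|=(\cos\psi,\sin\psi)$ with $0\le\psi\le\pi/4$. Both test points have $\langle T(y),s\rangle\le0$. So a null step adds

$$w=\bigl(4-4\cos\psi-\tfrac\kappa2\sin\psi,\ \ \tfrac\kappa2\cos\psi-4\sin\psi\bigr).$$

Here $w_1\le0$ and $w_2\ge\kappa/(4\sqrt2)$. The system therefore consists of $z_1\ge1/4$ and positive lower bounds on $z_2$ that are nondecreasing in $z_1$. Its least-norm solution still has $z_1=1/4$.

The new inequality is violated by $1-\langle w,z\rangle=4\|z\|\le\sqrt2$. Hence $z_2$ increases by at most $8/\kappa$. At least $\kappa/32$ null steps are needed before $z_2$ exceeds $1/4$. □

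In the variable $z$, these null steps follow rule (A). They satisfy (3) with $\eta=1/2$ and $\rho=O(\kappa)$. The only hypothesis of Theorem 4.3 that fails is (2) with $\vartheta$ independent of $\kappa$.

## 6 Conclusions and perspectives

In fixed dimension, the advantage of rich bundles holds for every Lipschitz convex function, without smoothness or growth conditions. It comes from keeping the cuts, using deep cuts, and choosing iterates by a consistent rule. Several questions remain open.

1. The constant in Theorem 4.3 is $n^{O(n^2)}$ for $\vartheta=1$. The theorem determines the dependence on accuracy, but does not predict practical iteration counts in large dimension.

2. For a moving centre, we have only shown that the best exponent lies between $N$ and $E(N)=2^{O(N)}$. For (K), it lies between $N-1$ and $N+1$.

3. Lemma 4.1 uses cuts that may no longer be active. We do not know whether a polylogarithmic bound survives when only active cuts are kept.

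4. The oracle in Corollary 4.7 is stronger than one returning an element of $T(x)$. With the latter, the ellipsoid method with accuracy certificates has logarithmic dependence on accuracy [15]. We have not obtained such a bound for a Euclidean bundle method in the style of [4] or [17].

The closest results we know of are those of Zhang and Sra [18] and of Lin and Zhang [13]. They prove linear convergence for piecewise smooth convex functions with quadratic growth. In [18], a pigeonhole argument finds two iterates on the same smooth piece. That gives a faster, dimension-free rate on a narrower class. Our pigeonhole argument acts instead on the matrix of cut values, whose rank is at most $n+1$ whatever the function. Theorem 5.1 shows that, in this generality, the projection method does not converge linearly once $N\ge2$.

Finally, Theorem 4.6(iii) is consistent with Nemirovskii's example for Kelley's method [9]. That example chooses unfavourably among many minimizers of the model. Breaking ties by least norm removes the polynomial dependence on $1/\varepsilon$.
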